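\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\nonN}{\operatorname{non}(\mathcal N)}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\od}{od}

\title{Shortest Analytical Representations of Convex Cones:\\ a Min--Max Theorem and Order Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every asymmetric convex cone $K$ in a real vector space is the solution set of a system of strict step-linear inequalities. We ask how many inequalities are needed, and prove that $n$ suffice if and only if there are no $n+1$ vectors outside $K$ whose pairwise sums all lie in $K$. This follows from a min--max theorem for arbitrary convex sets $Q\subseteq C$: the least number of convex sets with union $C\setminus Q$ equals the supremum of the sizes of subsets of $C\setminus Q$ whose pairwise midpoints lie in $Q$. The equality holds in every vector space when this supremum is finite, and for all cardinals in spaces of countable dimension. Its proof cuts $C$ down to $Q$ along open components and applies Dilworth's theorem to the cuts. As a consequence, for $n\ge2$, an ordered vector space or an unperforated partially ordered abelian group has Dushnik--Miller dimension at most $n$ if and only if it does not contain the standard example $S_{n+1}$, and its order is then the intersection of $n$ translation-invariant linear orders. Two examples show that the corresponding equalities can fail for infinite cardinals in spaces of uncountable dimension.
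\end{abstract}

\noindent\textbf{Keywords:} Convex cone, Open component, Step-linear function, Convexity number, Order dimension

\smallskip
\noindent\textbf{MSC Classification:} 52A05, 52A30, 06F20, 06A07

\section{Introduction}\label{sec1}

Linear inequalities do not suffice to describe convex sets that are neither open nor closed. Since the work of Hammer \cite{Hammer} and Klee \cite{Klee} on semispaces, lexicographic inequalities have been used instead. Gorokhovik \cite{Gor24} decomposed an arbitrary convex cone into open components, showed that the components of a conical halfspace form a chain, and obtained from this chain a step-linear function describing the halfspace. He then represented every asymmetric convex cone by a family of step-linear functions. That family consists of all admissible functions, and it is usually far larger than necessary.

Here we ask for the size of a smallest such family. There is an evident lower bound. If the sum of two vectors lies in the cone, they cannot both violate the same inequality of the system. Hence $n$ vectors outside the cone with all pairwise sums inside it force $n$ inequalities. For a full-dimensional polyhedral cone one finds such a vector just beyond each facet. For a general cone the closure does not determine the answer, because a single step-linear function can act on a whole chain of faces, and different faces compete for the same functions. Our main result is that the evident bound is nevertheless exact whenever it is finite.

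The question is a case of the problem of covering a set by few convex subsets. The least number of such subsets, the convexity number, is at least the size of any set of pairwise invisible points. The two numbers can differ already for closed planar sets \cite{Valentine}, although for those sets one is polynomially bounded by the other \cite{MV}. In $\R^5$ there are sets with no three pairwise invisible points and with arbitrarily large convexity number \cite{Cibulka}. For infinite values the two numbers can differ for a compact planar set \cite{KPS}, and for polygons it is NP-hard to decide whether they agree \cite{Browne}. Closest to our setting are the papers of Lawrence and Morris \cite{LM} and of Keller and Perles \cite{KP}, which study the complement of a finite union of convex sets. They bound the number of its isolated points, and \cite{KP} also covers it by affine subspaces. We treat the case of a convex complement. The resulting equality appears to be new even in $\R^d$.

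The question also belongs to the theory of order dimension \cite{DM}. An ordered set containing the standard example $S_n$ has dimension at least $n$, but dimension can be arbitrarily large in the absence of $S_3$. Converse bounds are known for special classes, for instance a linear bound for ordered sets with planar diagrams \cite{BHMST}. For distributive lattices and abelian lattice-ordered groups an exact converse is in substance classical \cite{Dilworth,Conrad}. It is also known that the order given by a round cone in $\R^3$ contains all standard examples (see \cite{Meyer}). Among groups that are not lattice-ordered, Pouzet and Zaguia \cite{PZ} bound the dimension of certain semiordered groups, using linear extensions that are not translation-invariant, and Ok \cite{Ok} gives sufficient conditions for a partially ordered abelian group to have finite dimension. We obtain a necessary and sufficient condition, together with the exact value, for all unperforated abelian groups.

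In Section \ref{sec2} we take convex sets $Q\subseteq C$ in a finite-dimensional space and cut $C$ down to $Q$, treating the open components of what remains in order of decreasing dimension. The cuts carry a partial order. Its chains give convex subsets of $C\setminus Q$, and its finite antichains give points of $C\setminus Q$ with pairwise midpoints in $Q$. In Section \ref{sec3} we deduce the min--max theorem (Theorem \ref{thm:main}) and observe that Dilworth's theorem for finite ordered sets is a special case of it.

Section \ref{sec4} answers the question about step-linear functions (Theorem \ref{thm:step}). Section \ref{sec5} shows that a finite realizer of a vector order by arbitrary linear orders can always be replaced by a realizer of the same size by vector orders (Theorem \ref{thm:order}). The same holds for unperforated abelian groups and for preferences satisfying the independence axiom. Section \ref{sec6} shows that the hypotheses on finiteness or countability cannot be omitted. In particular, the space $L^0$ has countable order dimension, whereas the number of step-linear functions needed for its positive cone is the least cardinality of a set that is not Lebesgue null.

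The rest of this section fixes notation and states the known results that we use.

Let $\F$ be a subfield of $\R$ and let $X\neq\{0\}$ be a vector space over $\F$. Convex sets, cones and flats (affine subspaces) are defined with scalars from $\F$. The main case is $\F=\R$; the case $\F=\mathbb Q$ is needed for groups. A \emph{cone} is a set closed under multiplication by positive scalars, and a convex cone is \emph{asymmetric} if it does not contain $0$. A \emph{conical halfspace} is a convex cone with convex complement. For a nonempty convex cone $K$ we write $L_K$ for the subspace of all $y$ such that $K+\F y\subseteq K$.

\begin{definition}
Let $Q\subseteq C\subseteq X$ be convex. A subset of $C\setminus Q$ is a \emph{hiding set} for $(C,Q)$ if $\frac12(p+p')\in Q$ for any two distinct points $p,p'$ of it. We denote by $h(C,Q)$ the supremum of the cardinalities of hiding sets, and by $\gamma(C,Q)$ the least cardinality of a family of convex sets with union $C\setminus Q$. When $C=X$ we speak of hiding sets for $Q$ and write $h(Q)$, $\gamma(Q)$.
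\end{definition}

The term is borrowed from Kaibel and Weltge \cite{KW}, who use similar sets of lattice points to bound the size of integer programs from below. A convex subset of $C\setminus Q$ contains at most one point of a hiding set, so
\begin{equation}\label{eq:easy}
h(C,Q)\le\gamma(C,Q).
\end{equation}

Let $\F=\R$. Consider a linearly ordered family of linear functions on $X$ such that, for each $x$, the members not vanishing at $x$, if there are any, have a first element $l_x$, and each member equals $l_x$ for some $x$. The associated \emph{step-linear function} is $u(x)=l_x(x)$, with $u(x)=0$ if all members vanish at $x$. We use the following facts; for the first two see \cite[Sections 5 and 6]{Gor24} and \cite{Gor21}.

\begin{itemize}
\item[(A)] A step-linear function satisfies $u(tx)=tu(x)$ for all real $t$. The set $H=\{u>0\}$ is an asymmetric conical halfspace, and $L_H=\{u=0\}$.
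\item[(B)] If $K_1,K_2$ are disjoint nonempty convex cones in a real vector space and $K_1$ is asymmetric, then some step-linear function is positive on $K_1$ and nonpositive on $K_2$.
\item[(C)] (Dilworth \cite{Dilworth}.) A finite or infinite partially ordered set with no antichain of $n+1$ elements, $n$ finite, is a union of $n$ chains.
\item[(D)] If $B\subseteq\R^m$ is closed and convex with nonempty interior, then the \emph{smooth} boundary points, those with a unique supporting hyperplane, are dense in $\partial B$. This is \cite[Theorem 25.5]{Roc}, applied to a local representation of $\partial B$ as the graph of a convex function.
\end{itemize}

\section{Open components and the difference of two convex sets}\label{sec2}

In this section $X$ has finite dimension $d$. An $m$-dimensional flat $A$ can be identified with $\F^m\subseteq\R^m$, and $\intr_A$ denotes interior in the induced topology. An \emph{affine function} on $A$ is the restriction of a real affine function on $\R^m$; its values need not lie in $\F$.

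\subsection{Open components of a convex set}

For a convex set $R$ and $x\in R$ put
\[
A_R(x):=x+\{v\in X\mid x+tv\in R\text{ and }x-tv\in R\text{ for some }t>0\}.
\]
By convexity the set in braces is a subspace, so $A_R(x)$ is a flat. Clearly $A_{R'}(x)\subseteq A_R(x)$ when $x\in R'\subseteq R$. The \emph{open components} of $R$ are the classes of points $x\in R$ having the same flat $A_R(x)$.

The next lemma is standard. We prove it because we need it over $\F$.

\begin{lemma}\label{lem:comp}
Let $R$ be convex, $x\in R$ and $A=A_R(x)$.

$(i)$ If $y\in R$ and $z=\lambda x+(1-\lambda)y$ with $0<\lambda<1$, then $A\cup\{y\}\subseteq A_R(z)$.

$(ii)$ $A_R(y)\subseteq A$ for all $y\in R\cap A$. If an inner point of a segment in $R$ lies in $A$, then so do both endpoints.

$(iii)$ The open component containing $x$ is $\intr_A(R\cap A)$, and its affine hull is $A$.
\end{lemma}

\begin{proof}
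$(i)$ The flat $A_R(z)$ contains $x$ and $y$, and $x\pm tv\in R$ implies $z\pm\lambda tv\in R$.

$(ii)$ If $y\in R\cap A$, then $y'=x-t(y-x)\in R$ for some $t>0$. The point $x$ is a convex combination of $y$ and $y'$ with positive coefficients, so $A_R(y)\subseteq A$ by $(i)$. If $z\in A$ is an inner point of a segment in $R$, the endpoints lie in $A_R(z)\subseteq A$.

$(iii)$ If $y\in\intr_A(R\cap A)$, then $A_R(y)\supseteq A$, and equality holds by $(ii)$. Conversely, if $A_R(y)=A$, then $R$ contains points $y\pm v_1,\dots,y\pm v_m$, where the $v_i$ form a basis of $A-y$. Their convex hull is a neighbourhood of $y$ in $A$. A nonempty open subset of $A$ has affine hull $A$.
\end{proof}

\begin{remark}
For points $x,y$ of a convex cone $K$, we have $y\in A_K(x)$ if and only if $x-\lambda y\in K$ for some $\lambda>0$. This is the dominance relation $y\unlhd_K x$ of \cite{Gor24}. By $(ii)$, our open components of $K$ are therefore the ones defined there.
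\end{remark}

\subsection{Cutting one open component}

\begin{lemma}\label{lem:cut}
Let $A$ be a flat, let $P\subseteq S\subseteq A$ be convex, and suppose that $E:=\intr_A S$ is nonempty. There is an at most countable set $\Phi$ of affine functions on $A$ such that the set
\[
D:=\{x\in S\mid f(x)\ge0\text{ for all }f\in\Phi\}
\]
has the following properties.

$(a)$ $P\subseteq D$ and $\intr_A D\subseteq P$.

$(b)$ For any distinct $f_1,\dots,f_k\in\Phi$ and any finite $Y\subseteq D$ there are $p_1,\dots,p_k\in E$ such that $f_i(p_i)<0$ for all $i$,
\[
\tfrac12(p_i+p_j)\in P\ \text{ if }i\ne j,\qquad
\tfrac12(p_i+y)\in P\ \text{ if }y\in Y\text{ and }f_i(y)>0.
\]
\end{lemma}

\begin{proof}
Identify $A$ with $\F^m$, and let the bar and $\intr$ denote closure and interior in $\R^m$. For a convex set $M\subseteq\F^m$, the set $\overline M$ is convex in $\R^m$ and
\begin{equation}\label{eq:int}
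\intr_A M=\F^m\cap\intr\overline M.
\end{equation}
The inclusion $\subseteq$ holds because $\F^m$ is dense. For the other one, a point of $\intr\overline M$ is interior to a simplex with vertices in $\overline M$, hence to one with vertices in $M$. If the point lies in $\F^m$, its barycentric coordinates lie in $\F$, so it belongs to $M$.

\emph{Case 1: $P\cap E=\varnothing$.} By \eqref{eq:int}, the open convex set $\intr\overline S$ misses $P$, and hence misses $\overline P$. So there is an affine function $f$ that is negative on $\intr\overline S$ and nonnegative on $P$; if $P=\varnothing$ take $f=-1$. Put $\Phi=\{f\}$. Then $D$ misses $E$, so $\intr_A D=\varnothing$ and $(a)$ holds. Since $f\le0$ on $S$, the last requirement in $(b)$ is void, and any $p_1\in E$ will do.

\emph{Case 2: $P\cap E\ne\varnothing$ and $\aff P\ne A$.} Take a nonconstant affine function $f$ vanishing on $P$ and put $\Phi=\{f,-f\}$. Then $D=S\cap\{f=0\}$, so $(a)$ holds and the last requirement in $(b)$ is void. Choose $q\in P\cap E$ and a vector $v$ with $q\pm v\in E$ and $f(q+v)<0$. The points $q+v$ and $q-v$ serve for $f$ and $-f$.

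\emph{Case 3: $P\cap E\neq\varnothing$ and $\aff P=A$.} Now $B:=\overline P$ has nonempty interior. Let $Z$ be an at most countable dense subset of the set of smooth points of $\partial B$ lying in $\intr\overline S$. For $z\in Z$ let $f_z$ be the unique affine function with gradient of length one that vanishes at $z$ and is nonnegative on $B$. Put $\Phi=\{f_z\mid z\in Z\}$. Then $P\subseteq D$.

We show that $D\subseteq B$. Let $x\in S\setminus B$. The set
\[
\{(1-t)x+tb\mid b\in\intr B,\ t\in\R,\ 0<t<1\}
\]
is open, lies in $\intr\overline S$ and meets $\partial B$. By (D) it contains a point $z=(1-t)x+tb$ of $Z$. Since $f_z(z)=0$ and $f_z(b)>0$, we get $f_z(x)<0$, so $x\notin D$. Now \eqref{eq:int} gives $\intr_A D\subseteq\F^m\cap\intr B\subseteq P$, which proves $(a)$.

For $(b)$, observe that
\begin{equation}\label{eq:smooth}
z\in Z,\quad y\in B,\quad f_z(y)>0\quad\Longrightarrow\quad\tfrac12(z+y)\in\intr B.
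\end{equation}
Otherwise a hyperplane supporting $B$ at the midpoint would contain both $z$ and $y$. By smoothness of $z$ it would be $\{f_z=0\}$, contrary to $f_z(y)>0$.

Write $f_i=f_{z_i}$. If $f_i(z_j)=0$, then $f_i=f_j$ by smoothness of $z_j$. Hence $f_i(z_j)>0$ for $i\ne j$. By \eqref{eq:smooth}, the finitely many midpoints listed in $(b)$ lie in $\intr B$ when each $p_i$ is replaced by $z_i$. They stay in $\intr B$ if we choose $p_i\in\F^m\cap\intr\overline S=E$ sufficiently close to $z_i$, with $f_i(p_i)<0$. These midpoints then belong to $\F^m\cap\intr B\subseteq P$.
\end{proof}

\subsection{The ordered set of cuts}

Fix convex sets $Q\subseteq C\subseteq X$. We construct convex sets
\[
C=R_d\supseteq R_{d-1}\supseteq\dots\supseteq R_{-1}\supseteq Q
\]
such that
\begin{equation}\label{eq:inv}
\dim A_{R_m}(x)\le m\quad\text{for all }x\in R_m\setminus Q.
\end{equation}
For $m=d$ this condition is trivial. Suppose that $R_m$ has been constructed and $m\ge0$. Let $\mathcal E_m$ be the family, possibly uncountable, of the $m$-dimensional open components of $R_m$ that are not contained in $Q$. For each $E\in\mathcal E_m$ apply Lemma \ref{lem:cut} to
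\[
A=\aff E,\qquad S=R_m\cap A,\qquad P=Q\cap A.
\]
Here $\intr_A S=E$ by Lemma \ref{lem:comp}$(iii)$. Denote the resulting sets by $\Phi_E$ and $D_E$, and put
\[
T(E,f):=\{x\in\aff E\mid f(x)<0\},\qquad
R_{m-1}:=R_m\setminus\bigcup_{E\in\mathcal E_m}\ \bigcup_{f\in\Phi_E}T(E,f).
\]
Each $T(E,f)$ is disjoint from $Q$ by Lemma \ref{lem:cut}$(a)$, and
\begin{equation}\label{eq:rest}
R_{m-1}\cap\aff E\subseteq D_E\quad\text{for }E\in\mathcal E_m.
\end{equation}

\begin{proposition}
The set $R_{m-1}$ is convex and satisfies \eqref{eq:inv} with $m-1$ in place of $m$.
\end{proposition}

\begin{proof}
Suppose that an inner point of a segment in $R_m$ lies in some $T(E,f)$ with $E\in\mathcal E_m$. By Lemma \ref{lem:comp}$(ii)$ both endpoints lie in $\aff E$, and so one of them lies in $T(E,f)$. Thus $R_{m-1}$ is convex.

Let $x\in R_{m-1}\setminus Q$ and $A=A_{R_{m-1}}(x)$, and suppose that $\dim A\ge m$. Since $A\subseteq A_{R_m}(x)$, condition \eqref{eq:inv} shows that these flats coincide and have dimension $m$. Hence $x$ lies in a component $E\in\mathcal E_m$ with $\aff E=A$. Lemma \ref{lem:comp}$(iii)$, inclusion \eqref{eq:rest} and Lemma \ref{lem:cut}$(a)$ give
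\[
x\in\intr_A(R_{m-1}\cap A)\subseteq\intr_A D_E\subseteq Q,
\]
a contradiction.
\end{proof}

\begin{definition}
A \emph{cut} is a pair $(E,f)$ with $E\in\mathcal E_0\cup\dots\cup\mathcal E_d$ and $f\in\Phi_E$. The set $\mathcal T$ of all cuts is ordered by
\[
(E',f')\prec(E,f)\quad\Longleftrightarrow\quad\aff E'\subseteq\{x\in\aff E\mid f(x)=0\}.
\]
\end{definition}

This relation is transitive. It is irreflexive because every $f\in\Phi_E$ takes a negative value, by Lemma \ref{lem:cut}$(b)$. For $m=-1$ condition \eqref{eq:inv} says that $R_{-1}=Q$. Therefore
\begin{equation}\label{eq:cover}
C\setminus Q=\bigcup_{(E,f)\in\mathcal T}C\cap T(E,f).
\end{equation}

\begin{proposition}\label{pr:chain}
The union of the sets $C\cap T(E,f)$ over any chain of cuts is convex.
\end{proposition}

\begin{proof}
Let $x\in T(E,f)$ and $y\in T(E',f')$ with $(E',f')\preceq(E,f)$. Then $y\in\aff E$ and $f(y)\le0$. So every point of $[x,y]$ other than $y$ lies in $T(E,f)$.
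\end{proof}

\begin{proposition}\label{pr:anti}
$(i)$ For each $m$ there is a hiding set for $(C,Q)$ of cardinality $|\mathcal E_m|$.

$(ii)$ For each finite antichain in $\mathcal T$ there is a hiding set for $(C,Q)$ of the same cardinality.
\end{proposition}

\begin{proof}
Let $E\in\mathcal E_m$ and $E'\in\mathcal E_{m'}$ be distinct, with $m'\le m$, and let $p\in E$, $p'\in E'$. Both points lie in $R_m$. We claim that
\begin{align}
p'\notin\aff E\quad&\Longrightarrow\quad\tfrac12(p+p')\in Q,\label{eq:out}\\
p'\in\aff E\quad&\Longrightarrow\quad m'<m\ \text{ and }\ E'\subseteq D_E.\label{eq:in}
\end{align}
In the first case the flat $A_{R_m}(\frac12(p+p'))$ contains $\aff E$ and $p'$ by Lemma \ref{lem:comp}$(i)$. Its dimension exceeds $m$, so \eqref{eq:inv} puts the midpoint in $Q$. In the second case Lemma \ref{lem:comp}$(ii)$ gives
\[
\aff E'=A_{R_{m'}}(p')\subseteq A_{R_m}(p')\subseteq\aff E.
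\]
If $m'=m$, these flats coincide and $E'=E$, which is excluded. Hence $m'<m$ and $E'\subseteq R_{m-1}\cap\aff E\subseteq D_E$. The claim is proved.

$(i)$ Choose one point in $E\setminus Q$ for each $E\in\mathcal E_m$. By \eqref{eq:in}, implication \eqref{eq:out} applies to any two of these points.

$(ii)$ Group the cuts of the antichain by their component $E$, and treat the groups in order of nondecreasing dimension. Suppose that the current group is $(E,f_1),\dots,(E,f_k)$. Let $Y$ consist of those points already chosen for earlier groups that lie in $D_E$. Choose $p_1,\dots,p_k\in E$ by Lemma \ref{lem:cut}$(b)$. These points lie in $C\setminus Q$, and their pairwise midpoints lie in $Q$.

Let $p'\in E'$ be the point chosen for a cut $(E',f')$ in an earlier group. If $p'\notin\aff E$, then $\frac12(p_i+p')\in Q$ by \eqref{eq:out}. Otherwise \eqref{eq:in} shows that $p'\in Y$ and that $f_i\ge0$ on $E'$. The set $E'$ is open in $\aff E'$, so $f_i(p')=0$ would force $f_i$ to vanish on $\aff E'$. That would mean $(E',f')\prec(E,f_i)$, which is impossible in an antichain. Thus $f_i(p')>0$, and $\frac12(p_i+p')\in Q$ by the choice of $p_i$.

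The points chosen for different cuts are distinct, since they lie outside $Q$ and their midpoints lie in $Q$.
\end{proof}

\begin{example}
Let $C=\R^3$ and let $Q$ be a closed cube with its vertices removed. The step $m=3$ removes six open halfspaces, the steps $m=2,1$ remove nothing, and the step $m=0$ removes the eight vertices. The order $\prec$ is the incidence of vertices and facets. The vertices form a hiding set. Adjoining a different incident vertex to each of the six halfspaces, and keeping the other two vertices as singletons, gives eight convex sets with union $\R^3\setminus Q$.
\end{example}

\section{A min--max theorem for the difference of two convex sets}\label{sec3}

From now on $X$ may have any dimension.

\begin{theorem}\label{thm:main}
Let $Q\subseteq C$ be convex sets in a vector space $X$ over a subfield of $\R$. If $h(C,Q)$ is finite, or if the dimension of $X$ is at most countable, then
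\[
\gamma(C,Q)=h(C,Q).
\]
\end{theorem}

\begin{proof}
Put $h=h(C,Q)$. By \eqref{eq:easy} we need only prove $\gamma(C,Q)\le h$, and we may assume $C\ne Q$.

Suppose first that $X$ is finite-dimensional. If $h$ is finite, then $\mathcal T$ has no antichain of $h+1$ elements by Proposition \ref{pr:anti}$(ii)$. By (C) it is a union of $h$ chains, and the conclusion follows from \eqref{eq:cover} and Proposition \ref{pr:chain}. If $h$ is infinite, then $|\mathcal E_m|\le h$ for all $m$ by Proposition \ref{pr:anti}$(i)$. Each $\Phi_E$ is at most countable, so $|\mathcal T|\le h$, and \eqref{eq:cover} is itself the required cover.

For a general $X$ it follows that $(C\setminus Q)\cap Y$ is a union of $h$ convex sets whenever $Y$ is a finite-dimensional subspace, since $h(C\cap Y,Q\cap Y)\le h$. If $h$ is infinite and $X$ is a countable union of such subspaces, then $\gamma(C,Q)\le\aleph_0\cdot h=h$.

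Finally, let $h$ be finite and $X$ arbitrary. For a finite set $S\subseteq C\setminus Q$, let $\mathcal C_S$ be the set of maps $c:C\setminus Q\to\{1,\dots,h\}$ such that
\[
\conv\bigl(S\cap c^{-1}(i)\bigr)\cap Q=\varnothing\quad\text{for }i=1,\dots,h.
\]
This set is closed in the compact space $\{1,\dots,h\}^{C\setminus Q}$. It is nonempty by the preceding paragraph, applied to the span of $S$. Since $\mathcal C_{S\cup S'}\subseteq\mathcal C_S\cap\mathcal C_{S'}$, some map $c$ belongs to all the sets $\mathcal C_S$. The convex sets $\conv c^{-1}(i)$ lie in $C$, miss $Q$ and cover $C\setminus Q$.
\end{proof}

The \emph{invisibility graph} of a set $M$ joins two points of $M$ when the segment between them is not contained in $M$. Hiding sets are cliques of this graph for $M=C\setminus Q$, and convex subsets are independent sets. Hence the three measures of nonconvexity compared in \cite{MV,Cibulka} coincide in our situation.

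\begin{corollary}
For the difference of any two convex sets in $\R^d$, the convexity number equals both the clique number and the chromatic number of the invisibility graph. In particular, such a difference is a countable union of convex sets if and only if it has no uncountable subset of pairwise invisible points.
\end{corollary}

Here the clique number is the supremum of the cardinalities of cliques. The next example shows that the finite form of (C) is contained in Theorem \ref{thm:main}.

\begin{example}\label{ex:dil}
Let $\Gamma$ be a nonempty finite ordered set. For $a\in\Gamma$ put
\[
T_a=\{x\in\R^\Gamma\mid x_a<0,\ x_b=0\text{ for all }b>a\}.
\]
The complement $W$ of $\bigcup_aT_a$ consists of the vectors that are positive at every maximal element of their support. This is the lexicographic convex cone of \cite{CHH}. The union of the sets $T_a$ over a chain is convex. On the other hand, the vectors $p_a=-e_a+2\sum_{b\not\ge a}e_b$ satisfy $p_a\in T_a$, and $p_a+p_b\in W$ when $a$ and $b$ are incomparable. Consequently $h(W)$ is the largest size of an antichain in $\Gamma$, and $\gamma(W)$ is the least number of chains covering $\Gamma$. If $\Gamma$ has a greatest element, the closure of $W$ is a single closed halfspace, however large $\gamma(W)$ may be.
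\end{example}

\section{Shortest analytical representations of asymmetric convex cones}\label{sec4}

In this section $\F=\R$ and $K\subseteq X$ is a nonempty asymmetric convex cone.

\begin{definition}
We denote by $s(K)$ the least cardinality of a family $\mathcal U$ of step-linear functions such that
\begin{equation}\label{eq:rep}
K=\{x\mid u(x)>0\text{ for all }u\in\mathcal U\},\qquad
L_K=\{x\mid u(x)=0\text{ for all }u\in\mathcal U\}.
\end{equation}
\end{definition}

Such a family exists by the last theorem of \cite{Gor24}.

\begin{proposition}\label{pr:sg}
We have $s(K)=\gamma(K)$. The value of $s(K)$ does not change if the second equality in \eqref{eq:rep} is omitted.
\end{proposition}

\begin{proof}
If the first equality holds, the sets $\{u\le0\}$ have union $X\setminus K$, and they are convex by (A). Thus $|\mathcal U|\ge\gamma(K)$.

Conversely, let $X\setminus K$ be the union of nonempty convex sets $N_i$. The convex cone
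\[
K_i=\{tx+y\mid t\ge0,\ x\in N_i,\ y\in L_K\}
\]
misses $K$, because $tx+y\in K$ would imply $tx\in K$, hence $t>0$ and $x\in K$. By (B) there is a step-linear function $u_i$ that is positive on $K$ and nonpositive on $N_i\cup L_K$. These functions satisfy the first equality in \eqref{eq:rep}, and they vanish on $L_K$ by homogeneity. If all of them vanish at $y$, then $u_i(x+ty)>0$ for all $i$, $x\in K$ and $t\in\R$, by (A). Hence $y\in L_K$.
\end{proof}

\begin{theorem}\label{thm:step}
For every positive integer $n$ the following statements are equivalent:

$(i)$ $K$ has a representation \eqref{eq:rep} by at most $n$ step-linear functions;

$(ii)$ $Y\setminus K$ is a union of $n$ convex sets for every subspace $Y$ with $\dim Y\le n+1$;

$(iii)$ there are no $p_0,\dots,p_n\in X\setminus K$ such that $p_i+p_j\in K$ for all $i\ne j$.

\noindent If the dimension of $X$ is at most countable, then $s(K)=h(K)$ also when these cardinals are infinite.
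\end{theorem}

\begin{proof}
Statement $(i)$ implies $(ii)$ by Proposition \ref{pr:sg}. Statement $(ii)$ implies $(iii)$ by \eqref{eq:easy}, applied in the span of $p_0,\dots,p_n$. Statement $(iii)$ says that $h(K)\le n$, so it implies $(i)$ by Theorem \ref{thm:main} and Proposition \ref{pr:sg}. The same two results give the last assertion.
\end{proof}

Condition $(iii)$ therefore also controls the internal geometric structure of $K$, that is, the upper semilattice $\mathcal O(K)$ of its open components ordered by dominance.

\begin{corollary}
If $h(K)\le n$, with $n$ finite, then $\mathcal O(K)$ is isomorphic to a subsemilattice of a product of $n$ chains, and every open component of $K$ is defined in its linear hull by $n$ strict linear inequalities.
\end{corollary}

\begin{proof}
Write $K=H_1\cap\dots\cap H_n$ with asymmetric conical halfspaces $H_i$. For $x\in K$ let $E_x$ and $E_x^i$ be the components of $K$ and $H_i$ containing $x$. By \cite[Sections 2, 4 and 5]{Gor24}, joins in any convex cone are given by $E_x\vee E_y=E_{x+y}$, each $\mathcal O(H_i)$ is a chain, and $E_x^i=\{y\in\Lin E_x^i\mid l_i(y)>0\}$ for some linear function $l_i$.

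For $x,y\in K$, the relation $x-\lambda y\in H_i$ persists when $\lambda>0$ is decreased. So $y\unlhd_Kx$ if and only if $y\unlhd_{H_i}x$ for all $i$. Thus $E_x\mapsto(E_x^1,\dots,E_x^n)$ is an embedding that preserves joins, and $E_x=\bigcap_iE_x^i=\{y\in\Lin E_x\mid l_1(y)>0,\dots,l_n(y)>0\}$.
\end{proof}

\section{Order dimension of ordered vector spaces and unperforated groups}\label{sec5}

Let $\F$ again be any subfield of $\R$. A convex cone $W\ne X$ containing $0$ defines the preorder $x\le y\Leftrightarrow y-x\in W$. It is a partial order when $W\cap(-W)=\{0\}$. A \emph{realizer} of $\le$ is a family of total preorders on the set $X$ whose intersection is $\le$. The \emph{order dimension} $\od(W)$ is the least cardinality of a realizer. It depends only on the preordered set $(X,\le)$. A preorder is \emph{compatible} if it is invariant under translations and under multiplication by positive scalars.

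When $\le$ is a partial order, any realizer can be turned into a realizer by linear orders. Indeed, well-order the realizer, and break the ties of each member using the first member that distinguishes the two points. This procedure preserves compatibility. In particular, $\od(W)$ is then the Dushnik--Miller dimension \cite{DM}.

The \emph{standard example} $S_m$ is the ordered set on $2m$ elements $a_1,\dots,a_m,b_1,\dots,b_m$ whose only strict relations are $a_i<b_j$ for $i\ne j$.

\begin{proposition}\label{pr:order}
$(i)$ The least cardinality of a realizer consisting of compatible preorders is $\gamma(W)$.

$(ii)$ $h(W)\le\od(W)\le\gamma(W)$.

$(iii)$ If $\{p_1,\dots,p_m\}$ is a hiding set for $W$ with $m\ge3$ points, then the points $\pm p_i$ induce a copy of $S_m$.
\end{proposition}

\begin{proof}
$(i)$ The sets of strictly negative vectors of the members of a compatible realizer are convex and have union $X\setminus W$. For the converse we use the usual maximality argument. Given a convex set $N\subseteq X\setminus W$, choose a maximal convex cone $H\supseteq W$ disjoint from $N$. Suppose that $x,-x\notin H$. By maximality, $N$ contains points $y+tx$ and $y'-t'x$ with $y,y'\in H$ and $t,t'>0$. A convex combination of these two points lies in $H$, a contradiction. So $H$ defines a compatible total preorder. Applying this to each member of a cover of $X\setminus W$ by convex subsets gives a compatible realizer.

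$(ii)$ The second inequality follows from $(i)$. Let $\{p_i\}$ be a hiding set and put $a_i=-p_i$, $b_i=p_i$. Then
\begin{equation}\label{eq:std}
a_i\le b_j\quad\Longleftrightarrow\quad i\ne j.
\end{equation}
For each $i$, a realizer must have a member $\le'$ with $b_i<'a_i$. No member can do this for two indices, since that would give $b_i<'a_i\le b_j<'a_j\le b_i$.

$(iii)$ For $i\ne j$, the relation $a_i\le a_j$ would give $a_i\le b_i$, and $b_i\le b_j$ would give $a_j\le b_j$. For any $i,j$, the relation $b_j\le a_i$ would give $a_k\le b_k$ for $k\notin\{i,j\}$. All three contradict \eqref{eq:std}.
\end{proof}

\begin{theorem}\label{thm:order}
If $h(W)$ is finite, or if the dimension of $X$ is at most countable, then
\[
h(W)=\od(W)=\gamma(W).
\]
For every partially ordered vector space $(X,\le)$ over $\F$ and every integer $n\ge2$, the following statements are equivalent:

$(i)$ $(X,\le)$ contains no copy of $S_{n+1}$;

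$(ii)$ $\le$ is the intersection of $n$ linear orders;

$(iii)$ $\le$ is the intersection of $n$ compatible linear orders.
\end{theorem}

\begin{proof}
The equalities follow from Theorem \ref{thm:main} and Proposition \ref{pr:order}$(ii)$. Clearly $(iii)$ implies $(ii)$, and $(ii)$ implies $(i)$ by the argument following \eqref{eq:std}. If $(i)$ holds, then the cone $W$ of nonnegative vectors has $h(W)\le n$ by Proposition \ref{pr:order}$(iii)$. Hence $\gamma(W)\le n$. Proposition \ref{pr:order}$(i)$ and the breaking of ties give $(iii)$.
\end{proof}

\begin{corollary}\label{cor:sod}
Let $K$ be a nonempty asymmetric convex cone in a real vector space, not a conical halfspace, and let $W=K\cup\{0\}$. Then $s(K)=\gamma(W)$. Hence $s(K)$ equals the Dushnik--Miller dimension of $(X,\le)$ if either number is finite or if the dimension of $X$ is at most countable.
\end{corollary}

\begin{proof}
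Take a realizer by $\gamma(W)$ compatible linear orders. Their sets of nonpositive vectors have union $X\setminus K$, so $\gamma(K)\le\gamma(W)$. Any one of these orders splits $X\setminus\{0\}$ into two convex sets, so $\gamma(W)\le2\gamma(K)$. Thus $\gamma(K)=\gamma(W)$ if either is infinite.

Suppose that both are finite. By Theorem \ref{thm:main} they equal $h(K)$ and $h(W)$, and $h(K)\ge2$ because $X\setminus K$ is not convex. If $p,p',p''$ are distinct points of a hiding set for $W$, then $p+p'\ne0$, since otherwise $2p''=(p''+p)+(p''+p')\in W$. So a hiding set for $W$ with at least three points is a hiding set for $K$. Therefore $h(W)\le h(K)$, and again $\gamma(K)=\gamma(W)$. It remains to apply Propositions \ref{pr:sg} and \ref{pr:order}$(ii)$ and Theorem \ref{thm:order}.
\end{proof}

A partially ordered abelian group is \emph{unperforated} if $kx\ge0$, for a positive integer $k$, implies $x\ge0$. This condition is necessary for the order to be an intersection of translation-invariant linear orders.

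\begin{corollary}\label{cor:group}
Let $G$ be an unperforated partially ordered abelian group and let $n\ge2$ be an integer. The following statements are equivalent: $G$ contains no copy of $S_{n+1}$; $G$ has Dushnik--Miller dimension at most $n$; the order of $G$ is the intersection of $n$ translation-invariant linear orders.
\end{corollary}

\begin{proof}
Only the passage from the first statement to the third needs proof, and we may assume $G\neq\{0\}$. The group is torsion-free, so it embeds in $X=G\otimes\mathbb Q$. The cone $W=\{x/k\mid x\in G,\ x\ge0,\ k\ge1\}$ defines a partial order on $X$, which induces the given order on $G$ by unperforation. Any finite subset of $X$ is carried into $G$ by multiplication by a positive integer, and this map is an order automorphism of $X$. Hence $X$ contains no copy of $S_{n+1}$. Apply Theorem \ref{thm:order} with $\F=\mathbb Q$ and restrict the resulting orders to $G$.
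\end{proof}

\begin{remark}
Unperforation is needed even for the equivalence of the first two statements. The group $\R$ with positive set $\{0\}\cup(1,\infty)$ contains no copy of $S_2$, hence none of $S_3$. But it contains every finite semiorder, and some of these have dimension $3$; see \cite{Rab,PZ}.
\end{remark}

A preorder $\precsim$ on a nonempty convex subset $M$ of a real vector space satisfies the \emph{independence axiom} if
\[
x\precsim y\quad\Longleftrightarrow\quad\lambda x+(1-\lambda)z\precsim\lambda y+(1-\lambda)z
\qquad(x,y,z\in M,\ 0<\lambda<1).
\]

\begin{corollary}
If a preorder satisfying the independence axiom is the intersection of $n$ total preorders, with $n$ finite, then it is the intersection of $n$ total preorders satisfying the independence axiom.
\end{corollary}

\begin{proof}
We use the standard passage to a cone (see, e.g., \cite{MMT}). The set $X=\{t(y-x)\mid t\ge0,\ x,y\in M\}$ is a subspace. By independence and transitivity, $W=\{t(y-x)\mid t\ge0,\ x\precsim y\}$ is a convex cone. Suppose that $x,y\in M$ and $y-x=t(y'-x')$ with $t>0$ and $x'\precsim y'$. For $\lambda=1/(1+t)$ we have
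\[
\lambda x+(1-\lambda)x'\precsim\lambda x+(1-\lambda)y'=\lambda y+(1-\lambda)x',
\]
so $x\precsim y$. Thus $x\precsim y$ if and only if $y-x\in W$. The case $W=X$ is trivial.

Given vectors $v_j=t_j(y_j-x_j)\in X$, $j=1,\dots,k$, put $z=\frac1k\sum_jx_j$. Then all $z+\varepsilon v_j$ lie in $M$ for small $\varepsilon>0$. Hence every finite configuration \eqref{eq:std} in $X$ has a copy in $M$, and the argument following \eqref{eq:std} gives $h(W)\le n$. By Theorem \ref{thm:main} and Proposition \ref{pr:order}$(i)$, $W$ is the intersection of $n$ convex cones $H_i$ with $H_i\cup(-H_i)=X$. The relations $y-x\in H_i$ are the required preorders on $M$.
\end{proof}

\section{Infinite representations in spaces of uncountable dimension}\label{sec6}

We show that each of the inequalities $h(W)\le\od(W)\le\gamma(W)$ can be strict. In this section $\F=\R$.

The first example is the cone with empty intrinsic core considered in \cite[Section 2]{Gor24}, with the origin added. The lower bound for its order dimension is the Ramsey argument of Dushnik and Miller \cite{DM} in its infinite form; compare \cite{KM}.

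\begin{proposition}
Let $\lambda$ be an infinite cardinal, let $X$ have a Hamel basis $\{e_i\mid i\in I\}$ with $|I|>2^{2^\lambda}$, and let $W$ be the cone of vectors with nonnegative coordinates. Then every hiding set for $W$ is finite, so that $h(W)\le\aleph_0$, while $\od(W)>\lambda$.
\end{proposition}

\begin{proof}
Suppose that $p_1,p_2,\dots$ are distinct points of a hiding set. Each $p_j$ is negative at some coordinate $i_j$, and all the other points are positive there. So the $i_j$ are distinct and $p_1$ has infinitely many nonzero coordinates, which is impossible.

Suppose that $(\le_\alpha)_{\alpha<\lambda}$ is a realizer, and well-order $I$. For $i<j<k$ we have $e_j\not\le e_i+e_k$. Colour the triple by some $\alpha$ with $e_i+e_k<_\alpha e_j$. By the Erd\H os--Rado theorem \cite{ER}, any colouring of the triples of a set of cardinality greater than $2^{2^\lambda}$ with $\lambda$ colours is constant on the triples of some infinite subset. For $i<j<k<l$ in that subset we obtain
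\[
e_i+e_k<_\alpha e_j\le e_j+e_l<_\alpha e_k\le e_i+e_k,
\]
a contradiction.
\end{proof}

Let $\mu$ be the fair coin measure on $\Omega=\{0,1\}^{\mathbb N}$, and let $L^0$ be the space of measurable real functions on $\Omega$ modulo equality almost everywhere. As usual, $\nonN$ denotes the least cardinality of a subset of $\Omega$ that is not null. It is the same as for Lebesgue measure, and $\aleph_1\le\nonN\le2^{\aleph_0}$.

\begin{theorem}\label{thm:L0}
For the cone $W$ of nonnegative elements of $L^0$,
\[
h(W)=\od(W)=\aleph_0,\qquad\gamma(W)=s(W\setminus\{0\})=\nonN.
\]
\end{theorem}

\begin{proof}
For $t\in\Omega$ and $k\ge0$, let $[t|k]$ be the cylinder of sequences that agree with $t$ in the first $k$ places.

If $A_1,A_2,\dots$ are disjoint sets of positive measure, the functions $\mathbf 1-2\cdot\mathbf 1_{A_j}$ form a hiding set. On the other hand, $x\le y$ if and only if
\[
\int_J\arctan x\,d\mu\le\int_J\arctan y\,d\mu\quad\text{for every cylinder }J.
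\]
This gives a countable realizer, so $h(W)=\od(W)=\aleph_0$.

To bound $\gamma(W)$ from above, take a non-null set $Y\subseteq\Omega$ of cardinality $\nonN$. We may assume that $Y$ is closed under changing finitely many coordinates. Then $Y$ meets every measurable set of positive measure, because the closure of such a set under finite changes has measure one by the zero--one law. For $t\in Y$ put
\[
N_t=\bigl\{x\in L^0\ \big|\ 2^k\mu(\{x<0\}\cap[t|k])\to1\text{ as }k\to\infty\bigr\}.
\]
The set $N_t$ misses $W$. It is convex, since the intersection of two sets of density one at $t$ has density one at $t$. If $x\notin W$, the points at which $\{x<0\}$ has density one form a set of positive measure, by the Lebesgue density theorem. One of them lies in $Y$. Thus the sets $N_t$ cover $L^0\setminus W$, and $\gamma(W)\le\nonN$.

For the lower bound, let $(\le_\alpha)$ be a family of fewer than $\nonN$ compatible total preorders containing $\le$. We show that it is not a realizer. For a cylinder $J$ put $g_J=\mathbf 1_J/\mu(J)$. If $J'$ and $J''$ are the two halves of $J$, then $g_J=\frac12(g_{J'}+g_{J''})$. By totality and compatibility, $g_J\le_\alpha g_{J'}$ or $g_J\le_\alpha g_{J''}$. Starting from $g_\Omega=\mathbf 1$ and choosing halves successively, we find $t_\alpha\in\Omega$ such that
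\[
\mathbf 1\le_\alpha g_{[t_\alpha|k]}\quad\text{for all }k.
\]
The points $t_\alpha$ form a null set, so they lie in an open set $U$ with $\mu(U)<1$. Write $U$ as a disjoint union of cylinders $J_i$ and put $g=\sum_ig_{J_i}\in L^0$. For each $\alpha$, some $J_i$ has the form $[t_\alpha|k]$, and therefore $\mathbf 1\le_\alpha g_{J_i}\le g$. But $g$ vanishes outside $U$, so $\mathbf 1\not\le g$.

By Proposition \ref{pr:order}$(i)$ we conclude that $\gamma(W)\ge\nonN$. The hiding set exhibited above shows that $W\setminus\{0\}$ is not a conical halfspace, so $s(W\setminus\{0\})=\gamma(W)$ by Corollary \ref{cor:sod}.
\end{proof}

\section{Conclusions}

An asymmetric convex cone either has a representation by $n$ step-linear functions or has $n+1$ vectors outside it whose pairwise sums lie inside it, and these alternatives exclude each other (Theorem \ref{thm:step}). The underlying reason is that the complement of a convex set can be covered by a partially ordered family of cuts, in which chains merge into convex sets and finite antichains produce hiding sets. The same structure shows that the Dushnik--Miller dimension of an ordered vector space or an unperforated abelian group, when finite, is attained by translation-invariant orders and, when at least three, is witnessed by a standard example (Theorem \ref{thm:order} and Corollary \ref{cor:group}).

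For infinite cardinals the equalities $h(W)=\od(W)=\gamma(W)$ hold in countable dimension and fail in general. Two questions remain open. Is $\gamma(W)$ bounded by a function of $\od(W)$, for example by $2^{\od(W)}$? And can one construct, without additional set-theoretic assumptions, a convex cone with $h(W)<\gamma(W)$ in a space of dimension $\aleph_1$? Under the continuum hypothesis Theorem \ref{thm:L0} provides one.

\end{document}
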